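# The Complexity Degrees of Schematic Fragments of Autoepistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moore's autoepistemic logic describes an agent who reasons about its own beliefs by means of a modal operator $L$. Restricting the Boolean connectives of this logic is known to produce only a few levels of complexity. This paper treats the other customary kind of restriction, which goes back to Schaefer: finitely many formulae are fixed, and a knowledge base consists of copies of them with variables substituted for variables. We prove that every problem in $\Sigma_2^p$ is polynomial-time Turing equivalent to expansion existence for such a fragment, generated by a single formula. For problems in NP, the formula can be chosen so that the agent only believes and asserts linear equations in at most two variables. Hence, unless $\mathrm P=\mathrm{NP}$, these fragments have no complexity dichotomy and their tractability is undecidable. We also obtain the result on NP for schemata of default rules.

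## 1 Introduction

Autoepistemic logic [16] is one of the basic formalisms of non-monotonic reasoning. It adds to propositional logic an operator $L$, with $L\varphi$ read as "$\varphi$ is believed". The sets of beliefs that an agent may hold on the basis of given premises are called *stable expansions*. Deciding whether one exists is $\Sigma_2^p$-complete [11, 17]. One would therefore like to know which restrictions of the premises make the problem easier, and what complexities occur along the way.

Creignou, Meier, Thomas and Vollmer [6] answered this for restrictions of the Boolean connectives. They showed that expansion existence is then always in P, NP-complete or $\Sigma_2^p$-complete. In their fragments $L$ may be placed anywhere, and disjunction alone already causes NP-hardness. Knowledge bases, however, usually consist of rules of a few fixed shapes, and the shape prescribes where $L$ occurs. Examples are the translation $y\wedge\neg Lz\to x$ of a logic programming rule [10], and the formulae $x\vee Ly$ and $L(x\vee y\vee z)$ from the NP-hardness proof in [6].

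Restrictions of this kind are the subject of Schaefer's framework [19]. Fix a finite set $\mathcal S$ of autoepistemic formulae, called *schemata*. The admitted premises are the formulae obtained from a schema by substituting variables for its variables. Let $\mathrm{EXP}(\mathcal S)$ be the expansion existence problem for such premises.

There are good reasons to expect a classification. For propositional schemata, satisfiability is in P or NP-complete [19], and this dichotomy extends to all finite domains [3, 21]. Finite classifications in Schaefer's framework are also known for abduction [7] and circumscription [8]. For default logic there is one in which the formulae inside the rules are restricted but may be combined freely [5]; see the survey [20].

We show that autoepistemic schemata behave in the opposite way. For every language $A\in\Sigma_2^p$ there is one schema $\theta$ such that $\mathrm{EXP}(\theta)$ and $A$ are polynomial-time Turing equivalent. We also determine exactly which many-one degrees arise for consistent expansions. If $A\in\mathrm{NP}$, either of two restrictions can be imposed on $\theta$:

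1. all beliefs and assertions are built from equations $x=c$ and $x\oplus y=c$, or
2. $L$ is applied to literals only.

Thus one fragment is equivalent to graph isomorphism and another to factoring. If $\mathrm P\ne\mathrm{NP}$, there are infinitely many inequivalent NP-intermediate fragments, and no algorithm recognizes the tractable ones. The representation of NP carries over to default logic.

The closest earlier results concern richer formalisms. Feder and Vardi [9] showed that three extensions of the logic MMSNP contain a problem equivalent to any given problem in NP; see [1] for a detailed proof of the main step. Lutz and Wolter [15] proved a corresponding result, and the undecidability of tractability, for a description logic with functional roles. Bodirsky and Grohe [2] obtained non-dichotomies for constraints over infinite domains. From [9, 15] we take the idea of encoding a computation on a grid and switching it on only if the grid is complete. Fixed default theories with first-order variables are known to express all $\Sigma_2^p$ database queries [4]. There, however, grounding produces the intended rule instances automatically, whereas our input may contain any instances.

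The constructions of [9, 15] rely on devices such as inequality or functionality to dispose of inputs in which, say, a grid point has two right neighbours. A schema sees only Boolean variables, and it cannot reject such inputs (Remark 3.4). The new ingredient is a way to *accept* them. We construct schemata for which an unintended overlap of premises allows a complete set of beliefs to justify itself, while no complete set of beliefs is justified in a well-formed theory. The only overlaps that go undetected are tree-like, and they turn out to be harmless.

Sections 2 and 3 fix notation and define the fragments. Section 4 proves the main theorem and draws its consequences. Default logic is treated in Section 5, and Section 6 lists what remains open.

## 2 Preliminaries

We write $\le_m^p$ and $\le_T^p$ for polynomial-time many-one and Turing reducibility, and $\equiv_m^p$, $\equiv_T^p$ for the induced equivalences. For $A\subseteq\{0,1\}^*$ let
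$$A^\wedge:=\{w_1\#\cdots w_k\#\mid k\ge0 \text{ and } w_1,\dots,w_k\in A\}.$$
Clearly $A\le_m^p A^\wedge\le_T^pA$. We use Ladner's theorem [14] in the following form: if $A$ is decidable and not in P, there is a language $A'\notin\mathrm P$ with $A'\le_m^pA$ and $A\not\le_T^pA'$.

An *equation* is a propositional formula $x=c$ or $x\oplus y=c$ with $c\in\{0,1\}$. Literals count as equations. The constants $0$ and $1$ count as conjunctions of equations. We write $\bar s$ for the complement of an assignment $s$, and $\mathrm{Mod}(\Gamma)$ for the set of models of $\Gamma$ over the variables under consideration.

## 3 Autoepistemic Logic

Autoepistemic formulae are built from variables by Boolean connectives and $L$. The deductive closure $\mathrm{Th}$ treats formulae $L\varphi$ as atoms. A *theory* is a finite set of formulae, its *premises*.

**Definition 3.1.** A *stable expansion* of a theory $\Sigma$ is a set $\Delta$ with
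$$\Delta=\mathrm{Th}(\Sigma\cup\{L\varphi\mid\varphi\in\Delta\}\cup\{\neg L\varphi\mid\varphi\notin\Delta\}).$$

Let $\lambda$ assign truth values to the $L$-prefixed subformulae of $\Sigma$, and let a superscript $\lambda$ denote the substitution of these values. Niemelä [17] showed that the stable expansions correspond to those $\lambda$ for which $\lambda(L\varphi)=1$ iff $\Sigma^\lambda\models\varphi^\lambda$. The expansion is consistent iff $\Sigma^\lambda$ is satisfiable.

We use this characterization in its semantic form. A *state* is a nonempty set $M$ of assignments to the variables of $\Sigma$. It *believes* a propositional formula if all its members satisfy that formula. It *decides* a variable $x$ if it believes $x$ or $\neg x$. Obtain $\Sigma^M$ by replacing each $L\varphi$, innermost first, with $1$ if $M$ believes $\varphi$ and with $0$ otherwise. The state is *stable* if $M=\mathrm{Mod}(\Sigma^M)$. Taking $M=\mathrm{Mod}(\Sigma^\lambda)$ gives the following.

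**Lemma 3.2 ([17]; see also [6]).** *A theory $\Sigma$ has a consistent stable expansion iff it has a stable state. It has an inconsistent one iff $\Sigma^\lambda$ is unsatisfiable for $\lambda\equiv1$.*

A *schema* is an autoepistemic formula $\theta(x_1,\dots,x_k)$. An *application* of it is a formula $\theta(v_1,\dots,v_k)$, where the *arguments* $v_i$ are variables, not necessarily distinct. For a finite set $\mathcal S$ of schemata, an *$\mathcal S$-theory* is a finite set of applications of members of $\mathcal S$.

> *Problem:* $\mathrm{EXP}(\mathcal S)$
> *Input:* An $\mathcal S$-theory $\Sigma$, given as a list of applications
> *Question:* Is there a stable expansion of $\Sigma$?

The problem $\mathrm{EXP}^*(\mathcal S)$ asks for a consistent stable expansion. We omit the braces if $\mathcal S=\{\theta\}$.

A schema is *literal* if it applies $L$ only to literals. It is *2-affine* if it applies $L$ only to equations and every $\theta^\lambda$ is equivalent to a conjunction of equations. By guessing $\lambda$, both problems are in $\Sigma_2^p$, and for 2-affine schemata they are in NP.

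Our schemata are defined by cases. Given propositional formulae $\varphi_1,\dots,\varphi_r$ and a propositional formula $\psi_\lambda$ for each $\lambda\in\{0,1\}^r$, consider
$$\bigwedge_\lambda\Big(\bigwedge_{\lambda_i=1}L\varphi_i\wedge\bigwedge_{\lambda_i=0}\neg L\varphi_i\ \to\ \psi_\lambda\Big).$$
We say that this schema *asserts* $\psi_\lambda$ in case $\lambda$. A state is stable iff it is exactly the set of models of what the premises assert in it.

**Lemma 3.3.** *If $\Sigma_1$ and $\Sigma_2$ share no variable, then $\Sigma_1\cup\Sigma_2$ has a stable state iff both $\Sigma_1$ and $\Sigma_2$ have one.*

*Proof.* The set $\Sigma_i^M$ depends only on the restriction of $M$ to the variables of $\Sigma_i$. So the stable states of the union are the products of stable states of the two parts. ∎

**Remark 3.4.** Let $M$ be stable for $\Sigma$, and obtain $\Sigma'$ by renaming some variables of $\Sigma$ to fresh ones. The assignments whose restrictions to both copies belong to $M$ form a stable state of $\Sigma\cup\Sigma'$. Thus duplicating part of a theory in this way never destroys the existence of a consistent expansion.

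## 4 Complexity Results

**Theorem 4.1.** *Let $A\subseteq\{0,1\}^*$.*

- *If $A\in\Sigma_2^p$, there is a schema $\theta$ with $\mathrm{EXP}(\theta)\equiv_m^pA^\wedge$.*
- *If $A\in\mathrm{NP}$, there is a literal schema $\theta$ with $\mathrm{EXP}(\theta)\equiv_m^pA^\wedge$.*
- *If $A\in\mathrm{NP}$, there is a 2-affine schema $\theta$ with $\mathrm{EXP}(\theta)\equiv_m^pA^\wedge$.*

*In each case $\mathrm{EXP}(\theta)=\mathrm{EXP}^*(\theta)\equiv_T^pA$, and $\theta$ can be computed from a verifier for $A$ and its time bound.*

The three statements are proved together. Section 4.1 represents $A$ under the promise that the input looks locally like a grid. Sections 4.2 to 4.4 remove the promise.

### 4.1 Computations on Grids

The four *corners* are the elements $00,10,01,11$ of $\{0,1\}^2$, the first coordinate being horizontal. A *sort* is a triple $(h,v,a)$ with $h,v\in\{\mathit{first},\mathit{inner},\mathit{last}\}$ and a letter $a\in\{0,1,\square\}$. A *type* $\tau$ assigns a sort $\tau_c$ to each corner $c$, subject to two conditions.

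- The two left corners have the same $h\neq\mathit{last}$, and the two right corners have the same $h\ne\mathit{first}$.
- The two lower corners have the same $v\neq\mathit{last}$, and the two upper corners have the same $v\ne\mathit{first}$.

A *cell* $p$ consists of a type $\tau(p)$ and four objects $p[c]$, called *nodes*, which need not be distinct. A *complex* is a finite nonempty set of cells. Two cells are adjacent if they share a node. A complex is *admissible* if, for all cells $p,q$ (possibly equal), $p[c]=q[d]$ implies

- **(A1)** $\tau(p)_c=\tau(q)_d$, and
- **(A2)** $p[c']=q[d']$ for all corners $c',d'$ with $c'-c=d'-d$ in $\mathbb Z^2$.

In an admissible complex every node has a well-defined sort and, for each $c$, is the $c$-corner of at most one cell.

A *rectangle* is a complex of the following form, up to renaming nodes. For some $n,n'\geq1$, the nodes are the pairs $(i,j)$ with $0\le i\le n$ and $0\le j\le n'$. For all $i<n$ and $j<n'$ there is one cell $p$ with $p[c]=(i,j)+c$. Each node has one sort, in which $h=\mathit{first}$ iff $i=0$ and $h=\mathit{last}$ iff $i=n$, and likewise for $v$ and $j$. The letters are arbitrary. Rectangles are admissible.

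Every node receives its own copy of a fixed list of variables, its *bits*. The list includes $g$, $\mathit{on}$, $y$, $z$ and $\mathit{acc}$. A subscript $c$ refers to the node at corner $c$. For each type $\tau$, let $\alpha_\tau$ be the conjunction of the following Horn clauses:

- $g_c$, for each corner whose sort has $h=\mathit{last}$ or $v=\mathit{last}$;
- $g_{10}\wedge g_{01}\to g_{00}$;
- $\mathit{on}_c\to\mathit{on}_d$, for all corners $c,d$;
- $g_{00}\to\mathit{on}_{00}$, if $\tau_{00}$ has $h=v=\mathit{first}$.

**Lemma 4.2.** *Let $K$ be a connected admissible complex, and impose $\alpha_{\tau(p)}$ on each cell $p$. If $K$ is a rectangle, these clauses imply all bits $g$ and $\mathit{on}$. Otherwise all bits $\mathit{on}$ are false in their least model.*

*Proof.* In a rectangle, $g$ is derived at $(i,j)$ by downward induction on $i+j$. All bits $\mathit{on}$ follow.

Suppose conversely that some bit $\mathit{on}$ is derivable. Then $g$ is derivable at a node $X_{0,0}$ with $h=v=\mathit{first}$. The *rank* of a node is the number of rounds of forward chaining needed to derive its bit $g$. Let $X$ have finite rank and $h,v\ne\mathit{last}$. Then $X=p[00]$ for a unique cell $p$, and the right neighbour $p[10]$ and the upper neighbour $p[01]$ have smaller rank.

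Following right neighbours from $X_{0,0}$ thus gives nodes $X_{0,0},\dots,X_{n,0}$, of which exactly the first has $h=\mathit{first}$ and exactly the last has $h=\mathit{last}$. Following upper neighbours gives $X_{0,0},\dots,X_{0,n'}$ with the same property for $v$.

By induction on $i+j$ we define, for $i<n$ and $j<n'$, a cell $p_{ij}$ and a node $X_{i+1,j+1}$ such that $p_{ij}[c]=X_{(i,j)+c}$. By the conditions on types, each $X_{i,j}$ will have the $h$-component of $X_{i,0}$ and the $v$-component of $X_{0,j}$.

The node $X_{i,j}$ has finite rank, since it is $X_{0,0}$ or the right or upper neighbour of a node treated before. It has $h,v\neq\mathit{last}$, so it is the $00$-corner of a cell $p_{ij}$. If $j=0$, then $p_{ij}[10]=X_{i+1,j}$ by definition. If $j>0$, the same follows from (A2), because $p_{ij}[00]=p_{i,j-1}[01]$. Symmetrically, $p_{ij}[01]=X_{i,j+1}$. Put $X_{i+1,j+1}:=p_{ij}[11]$.

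These nodes are distinct. Indeed, let $X_{i,j}=X_{i',j'}$. If $i,i'>0$, then (A2) gives $X_{i-1,j}=X_{i'-1,j'}$. Since $h=\mathit{first}$ holds exactly in column $0$, repeating this step yields $i=i'$. Likewise $j=j'$.

Finally, let $q$ be any cell with $q[c]=X_{i,j}$. The sort of $X_{i,j}$ is $\tau(q)_c$, so $(i,j)-c$ is the index of one of our cells. That cell has the same $c$-corner as $q$ and therefore equals $q$. As $K$ is connected, it is a rectangle. ∎

Now fix $A\in\Sigma_2^p$. Choose a deterministic one-tape machine $V$ and a polynomial $b$ with the following properties. The machine has input tracks for a word $w$, terminated by $\square$, and for bit sequences $\mathbf y$ and $\mathbf z$. It halts on the leftmost square within $b(|w|)$ steps, and
$$w\in A\iff\exists\mathbf y\,\forall\mathbf z\ \ V\text{ accepts }(w,\mathbf y,\mathbf z).$$
If $A\in\mathrm{NP}$, let $V$ ignore $\mathbf z$. In parallel with $V$ we run a polynomial-time *clock*, which has its own head and work track and ignores $\mathbf y$ and $\mathbf z$. It reads $w$, visits square $b(|w|)$, and then halts on the leftmost square. Halting configurations repeat.

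A rectangle $R$ provides the squares $0,\dots,n$ and the times $0,\dots,n'$. The initial tape is given by the letters and the bits $y,z$ of the bottom row. A head that moves beyond square $n$ is lost. Call $R$ *large* if its bottom row contains $\square$ and the clock halts inside $R$. In that case let $w(R)$ be the word before the first $\square$. On a large rectangle $V$ also halts inside $R$. Largeness is decidable in polynomial time, and a large rectangle with $w(R)=w$ can be computed from $w$ in polynomial time.

We describe the run by the usual tableau formulae. Further bits of node $(i,j)$ store the content of square $i$ at time $j$, including heads and machine states. They also store copies of the contents of both adjacent squares, or end markers at the borders. The bit $\mathit{acc}$ says that the square carries both heads, that the clock has halted, and that $V$ has accepted. Let $\beta_\tau$ state that

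- the copies are correct along both horizontal sides of the cell, and the end markers and bits $\mathit{acc}$ are correct;
- the content at each upper corner results in one step from the three contents stored below it;
- corners with $v=\mathit{first}$ hold the initial content given by their sort and their bits $y,z$.

Let $\kappa_\tau$ be $\mathit{acc}_{01}$ if $\tau_{01}$ has $h=\mathit{first}$ and $v=\mathit{last}$, and let it be $1$ otherwise. Then we have:

> **(T)** On a rectangle $R$, every choice of the bits $y$ and $z$ extends to a model of the formulae $\beta$. Such a model satisfies the formulae $\kappa$ iff $R$ is large and $V$ accepts $(w(R),\mathbf y,\mathbf z)$.

We pad the list of bits to length $m-1$, where the constant $m$ is large enough for Section 4.2. We arrange that the first ten bits do not occur in $\alpha_\tau$, $\beta_\tau$ or $\kappa_\tau$. Let $\rho_\tau$ be the formula
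$$\alpha_\tau\wedge(\mathit{on}_{00}\to\beta_\tau\wedge\kappa_\tau)\wedge\text{“the first ten bits of each corner are }0101010101\text{”}.$$
The last conjunct matters only in Section 5. We define *inner schemata* $\eta_\tau$ in three variants, one for each part of Theorem 4.1. The last two are used only if $A\in\mathrm{NP}$.

- *General variant.* Suppose that the bits $g,\mathit{on},y$ of all corners are decided and that their values satisfy $\alpha_\tau$. If $\mathit{on}_{00}$ has value $0$, then $\eta_\tau$ asserts these values. If it has value $1$ and $\kappa_\tau$ is believed, then $\eta_\tau$ asserts these values and $\beta_\tau$. In all other cases it asserts $0$.
- *Literal variant.* $\eta_\tau$ is the propositional formula $\rho_\tau$.
- *2-affine variant.* If all arguments are decided and their values satisfy $\rho_\tau$, then $\eta_\tau$ asserts these values. Otherwise it asserts $0$.

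In every variant, $\eta_\tau$ applies $L$ only to literals. For a complex $K$, let $H(K)$ be the theory that applies $\eta_{\tau(p)}$ to the bits of each cell $p$. Call a connected admissible complex *good* if it is not a rectangle, or if it is a large rectangle $R$ with $w(R)\in A$.

**Proposition 4.3.** *Let $K$ be a connected admissible complex. Then $H(K)$ has a stable state iff $K$ is good.*

*Proof.* In the last two variants, a stable state exists iff the formulae $\rho$ are jointly satisfiable. One takes the set of all models in the literal variant, and a single model in the 2-affine variant. If $K$ is not a rectangle, Lemma 4.2 provides a model with all bits $\mathit{on}$ false. If $K$ is a rectangle, these bits must be true. Since $V$ ignores $\mathbf z$, the claim then follows from (T).

Consider the general variant. If $K$ is not a rectangle, fix $g$ and $\mathit{on}$ as in the least model of the clauses $\alpha$, and fix all bits $y$ arbitrarily. The set of all extensions of these values is stable.

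If $K$ is a rectangle, a stable state must believe all bits $g$ and $\mathit{on}$ and decide all bits $y$. It is then the set of all models of the formulae $\beta$ that have these values. For any choice of the bits $y$ this set is nonempty, and it is stable iff it believes the formulae $\kappa$. By (T), this holds iff $K$ is large and $V$ accepts $(w(K),\mathbf y,\mathbf z)$ for all $\mathbf z$. ∎

### 4.2 The Schemata

For each type $\tau$ we now define a schema $\theta_\tau$. Its $4m$ arguments are grouped into four *ports* $(u_{c,1},\dots,u_{c,m})$, one for each corner $c$. The last variable of a port is its *reference*. If no argument is decided, $\theta_\tau$ simulates $\eta_\tau$. If all arguments are decided, it asserts slightly less than is needed to justify their values, so that the rest has to come from an overlap.

A *test* is an ordered pair $(\sigma,\sigma')$ of distinct sorts, or a quadruple $(c,d,c',d')$ of corners with $c'-c=d'-d$. Number the tests $1,2,\dots$, and let the *code* of test number $e$ be $\{1,2,3,4+e\}$. We take $m$ so large that all codes are subsets of $\{1,\dots,m\}$.

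A set $O\subseteq\{1,\dots,m\}$ is *active* if it has two or three elements, or equals $\{1,\dots,l\}$ for some $l\ge2$, or is a code. The *withheld* elements of an active set $O$ are

- $\min O$, if $|O|=2$;
- $1$ and $2$, if $O$ is a code;
- $\max O$, in all other cases.

Let $s$ assign values to the $4m$ argument positions. Let $\ell_{c,i}$ be the literal on $u_{c,i}$ that is true under $s$, and let $O_c:=\{i\mid s(u_{c,i})=1\}$. Port $c$ is active if $O_c$ is. Each test has two halves.

- For $(\sigma,\sigma')$, a port *passes the first half* if its sort in $\tau$ is $\sigma$. It *passes the second half* if its sort is $\sigma'$.
- For $(c,d,c',d')$, a port passes the first half if it is port $c$ and $O_{c'}\ne\emptyset$. It passes the second half if it is port $d$ and $O_{d'}=\emptyset$.

Define a formula $\gamma_{\tau,s}$ as follows.

- If no port is active, $\gamma_{\tau,s}$ says that all $4m$ literals $\ell_{c,i}$ are equivalent.
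- Otherwise $\gamma_{\tau,s}$ is the conjunction of all $\ell_{c,i}$, omitting the withheld positions of the active ports. There is one exception. If $O_c$ is the code of a test, then $\ell_{c,1}$ is kept when port $c$ passes the first half of that test, and $\ell_{c,2}$ is kept when it passes the second half.

In both cases $s$ satisfies $\gamma_{\tau,s}$. The schema $\theta_\tau$ distinguishes three cases.

1. If all arguments are decided, with values $s$, it asserts $\gamma_{\tau,s}$.
2. If no argument is decided, it asserts that the four references are equal. It also asserts what $\eta_\tau$ asserts, with the $i$-th bit of corner $c$ replaced by $u_{c,i}\oplus u_{c,m}$ in both the beliefs and the assertion.
3. If some but not all arguments are decided, it asserts $0$.

When $Lu$ and $L\neg u$ are both true for some argument $u$, we let $\theta_\tau$ assert $1$. This never happens in a state, and by Lemma 3.2 it excludes inconsistent expansions. In the literal variant $\theta_\tau$ is literal, because $\eta_\tau$ contains no $L$. In the 2-affine variant it is 2-affine.

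Let $\mathcal S$ be the finite set of all $\theta_\tau$, and let $\Sigma$ be a nonempty $\mathcal S$-theory. We regard $\Sigma$ as a complex. Its cells are the premises, and its nodes are the $m$-tuples of variables substituted for the ports. The connected components of this complex are called *blocks*. Distinct nodes may have variables in common, and a node may repeat a variable.

Let $G(\Sigma)$ be the graph that joins each premise to its nodes and each node to its variables. We call $\Sigma$ *connected* if $G(\Sigma)$ is connected. We call it *regular* if

- **(R1)** no node repeats a variable,
- **(R2)** whenever distinct nodes $X,Y$ contain a variable $x$, every path from $X$ to $Y$ in $G(\Sigma)$ passes through $x$, and
- **(R3)** $\Sigma$ is admissible as a complex.

By (R2), distinct nodes of one block have no variable in common.

### 4.3 Irregular Theories

**Proposition 4.4.** *Every connected $\mathcal S$-theory that is not regular has a stable state.*

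*Proof.* For a set $T$ of variables, let $s$ be the assignment that makes exactly $T$ true, and consider the state $\{s\}$. All premises are in case 1, and $s$ satisfies their assertions. A node is *active* if the positions at which it contains members of $T$ form an active set. A variable is *forced* if it has the same value as in $s$ in every model of the assertions.

*Claim. If $T\neq\emptyset$ and all members of $T$ are forced, then $\{s\}$ is stable.*

Let a premise contain a forced variable. If it has no active port, its equivalences force all its variables. If it has an active port, it forces all its variables except possibly those at withheld positions, and these belong to $T$. By connectivity all variables are forced, which proves the claim.

It remains to find such a set $T$. We repeatedly use that an active node forces the variables at all positions that it does not withhold.

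*Case 1: a node $X$ repeats a variable.* Let $l\geq2$ be the last position of $X$ whose variable occurs more than once in $X$. Let $T$ consist of the variables at positions $1,\dots,l$. These are exactly the true positions of $X$. So $X$ is active, and its set of true positions is not a code. If $l=2$, it withholds position $1$, whose variable also stands at position $2$. If $l>2$, it withholds position $l$, whose variable also stands at an earlier position. Hence all of $T$ is forced.

*Case 2: (R1) holds, and distinct nodes $X,Y$ share at least two variables.* Suppose first that two shared variables $x,x'$ occur in opposite orders in $X$ and $Y$. Put $T=\{x,x'\}$. Each of the two nodes forces the variable that the other withholds.

Otherwise all shared variables occur in the same order. Since $X\ne Y$, some variable $x''$ of $X$ does not occur in $Y$. Take shared variables $x,x'$ with $x$ before $x'$.

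- If $x''$ precedes $x$ in $X$, put $T=\{x'',x,x'\}$. Then $X$ forces $x''$ and $x$, and $Y$ forces $x'$.
- If $x''$ follows $x$ in $X$, put $T=\{x,x''\}$. Then $X$ forces $x''$ and the false variable $x'$. The node $Y$ has one true position and is not active. A premise with node $Y$ therefore asserts either $x$ or $x\leftrightarrow\neg x'$. In both events $x$ is forced.

*Case 3: (R1) holds, distinct nodes share at most one variable, and (R2) fails.* Let distinct nodes $X,Y$ contain $x$ and be joined by a path that avoids $x$. If $x$ is not last in $X$, let $T$ consist of $x$ and the last variable of $X$. Otherwise let $T$ consist of $x$ and the first two variables of $X$. Then $X$ is active and withholds only $x$. Every other node has at most one true position, so $X$ is the only active node.

We call certain vertices of $G(\Sigma)$ *settled*. A variable is settled if it is forced. A node is settled if it equals $X$ or all its variables are forced. A premise is settled if all its nodes are. Three facts are immediate.

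- The variables of $X$ other than $x$ are settled.
- A premise with node $X$ is settled, because it asserts all literals of its other nodes.
- Any other premise has no active port, so it is settled as soon as one of its variables is forced.

Consequently, along a path that avoids $x$, the successor of a settled vertex is settled. For a step from a variable to a node, apply the last two facts to a premise containing that node. Hence $Y$ is settled and $x$ is forced.

*Case 4: (R1) and (R2) hold, and (R3) fails.* Let $X=p[c]=q[d]$ witness the failure.

If (A1) fails, take the test $(\tau(p)_c,\tau(q)_d)$, and let $T$ consist of the variables of $X$ at the positions of its code. Then $p$ forces the first variable of $X$ and $q$ forces the second. The other two members of $T$ are not withheld.

If (A2) fails, there is a test $(c,d,c',d')$ with $Y:=p[c']\ne q[d']=:Y'$. Exchanging the roles of $p$ and $q$ if necessary, we may assume $Y'\ne X$. The three nodes lie in one block, so any two of them are equal or disjoint. Let $T$ consist of the variables of $X$ at the positions of the code, together with the first variable of $Y$ if $Y\ne X$. Then $Y$ contains a true variable and $Y'$ contains none. Again $p$ forces the first variable of $X$ and $q$ the second. The other members of $T$ stand at positions of $p$ that are not withheld. ∎

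### 4.4 Regular Theories

**Lemma 4.5.** *The blocks of a connected regular $\mathcal S$-theory can be listed, starting from any given block, so that each later block shares exactly one variable with the union of the earlier ones.*

*Proof.* Consider the bipartite graph that joins each block to its variables. It is connected. Suppose a cycle passes through a variable $x$. The two blocks next to $x$ on the cycle contain distinct nodes in which $x$ occurs. The rest of the cycle yields a path between these nodes that avoids $x$, contrary to (R2). So the graph is a tree, and breadth-first order has the required property. ∎

**Proposition 4.6.** *A stable state of a connected regular $\mathcal S$-theory decides no variable.*

*Proof.* In a stable state no premise is in case 3. By connectivity, the state therefore decides either no variable or all of them. Suppose it is a singleton $\{s\}$. We show that the assertions have a second model.

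First consider the assertions of a single block $B$. If $B$ has no active node, they are all equivalences, and $\bar s$ satisfies them. Otherwise let $X$ be an active node of $B$. By (R1) and (R2), each variable of $X$ occurs in $B$ only at its own position in ports equal to $X$. We claim that some withheld variable of $X$ occurs in no assertion of $B$.

This is clear unless the true positions of $X$ form the code of a test. In that event, both withheld variables can occur only if some port $p[c]=X$ passes the first half and some port $q[d]=X$ passes the second. For a test $(\sigma,\sigma')$ this contradicts (A1). For a test $(c,d,c',d')$ it means that $p[c']$ contains a true variable and $q[d']$ does not, which contradicts (A2). Flipping the variable that does not occur gives a second model for $B$.

Now add the blocks in the order of Lemma 4.5. Suppose that $s'$ is a model for the earlier blocks and $s''$ is a model for the next block, both different from $s$ on their domains. Let $x$ be the one shared variable. If $s'(x)=s(x)$, extend $s'$ by $s$. If $s''(x)=s(x)$, extend $s''$ by $s$. Otherwise $s'(x)=s''(x)$, and we combine $s'$ and $s''$. In the end we obtain a model of all assertions that differs from $s$. ∎

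**Proposition 4.7.** *A connected regular $\mathcal S$-theory $\Sigma$ has a stable state iff all its blocks are good.*

*Proof.* Call a state *undecided* if it decides no variable. In such a state all premises are in case 2, so their assertions are invariant under complementing all variables.

Let $M$ be stable for $\Sigma$. It is undecided by Proposition 4.6. For each block $B$, the set $\mathrm{Mod}(B^M)$ is nonempty and closed under complement, so every variable takes both values in it. By Lemma 4.5, each model for one block extends to a model of $\Sigma^M$. The restriction of $M$ to $B$ is therefore $\mathrm{Mod}(B^M)$, and it is an undecided stable state of $B$.

Conversely, let every block $B$ have an undecided stable state $M_B$. Let $M$ consist of the assignments whose restriction to each $B$ lies in $M_B$. The same extension argument shows that $M$ restricts onto every $M_B$. Hence $M$ is stable for $\Sigma$.

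By Proposition 4.3, it remains to show that a block $B$ has an undecided stable state iff $H(B)$ has a stable state. Consider the assignments that give all references in $B$ the same value. Map each of them to the assignment that gives the $i$-th bit of a node $(u_1,\dots,u_m)$ the value $u_i\oplus u_m$. The nodes are disjoint and repeat no variable, so this map is onto and its fibres are the pairs $\{s,\bar s\}$.

In an undecided stable state of $B$ all references are equal, because $B$ is connected through its nodes. Such a state is also closed under complement. So it is the full preimage of a state $N$ of $H(B)$. Moreover, the full preimage $M$ of any state $N$ is undecided, and by case 2 the set $\mathrm{Mod}(B^M)$ is the full preimage of $\mathrm{Mod}(H(B)^N)$. Thus $M$ is stable iff $N$ is. ∎

*Proof of Theorem 4.1.* No $\mathcal S$-theory has an inconsistent expansion. By Lemmas 3.2 and 3.3 and Propositions 4.4 and 4.7, an $\mathcal S$-theory has a stable expansion iff all blocks of its regular connected components are good.

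Regularity can be tested in polynomial time, and by Lemma 4.2 so can being a rectangle. To reduce $\mathrm{EXP}(\mathcal S)$ to $A^\wedge$, list the rectangles $R_1,\dots,R_k$ among the blocks of the regular components. If all are large, output $w(R_1)\#\cdots w(R_k)\#$. Otherwise output the word $0$, which is not in $A^\wedge$.

For the converse reduction, map $w_1\#\cdots w_k\#$ to a disjoint union of large rectangles for the words $w_i$, using $m$ fresh variables for every node. Each component is regular and is a single block. Map words of any other form to a fixed rectangle that is not large.

Finally, let $\theta$ be the conjunction of all $\theta_\tau$ on disjoint lists of arguments. It is literal or 2-affine whenever the $\theta_\tau$ are. Splitting conjunctions turns a $\theta$-theory into an $\mathcal S$-theory with the same expansions. In the other direction, complete each application of a $\theta_\tau$ to an application of $\theta$ by filling all other argument positions with one fresh variable. This adds a single component. It violates (R1), and so it has a stable state by Proposition 4.4. Hence $\mathrm{EXP}(\theta)\equiv_m^p\mathrm{EXP}(\mathcal S)$. Every step of the construction is effective in $V$ and $b$. ∎

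### 4.5 Degrees and Dichotomies

The passage from $A$ to $A^\wedge$ in Theorem 4.1 cannot be avoided.

**Corollary 4.8.** *Let $\emptyset\ne A\subsetneq\{0,1\}^*$.*

- *$A\equiv_m^p\mathrm{EXP}^*(\mathcal S)$ for some finite set $\mathcal S$ of schemata iff $A\in\Sigma_2^p$ and $A^\wedge\le_m^pA$.*
- *$A\equiv_m^p\mathrm{EXP}^*(\mathcal S)$ for some finite set $\mathcal S$ of 2-affine schemata iff $A\in\mathrm{NP}$ and $A^\wedge\le_m^pA$.*

*Proof.* The conditions are sufficient by Theorem 4.1. For necessity, the upper bounds were noted in Section 3. By Lemma 3.3, a list of instances of $\mathrm{EXP}^*(\mathcal S)$ can be merged into one by renaming them apart and taking the union. This gives $A^\wedge\le_m^pA$. ∎

For example, there are schemata whose expansion existence problem is complete for coNP, for DP, or for $\Delta_2^p$. Graph isomorphism satisfies $A^\wedge\le_m^pA$ [12], so it is many-one equivalent to $\mathrm{EXP}(\theta)$ for a 2-affine $\theta$. By Theorem 4.1, factoring is Turing equivalent to such a problem.

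**Corollary 4.9.** *Assume $\mathrm P\ne\mathrm{NP}$. The following hold for 2-affine schemata, and also for literal schemata.*

- *There are schemata $\theta_1,\theta_2,\dots$ such that the problems $\mathrm{EXP}(\theta_i)$ lie in $\mathrm{NP}\setminus\mathrm P$, are not NP-hard, and are pairwise inequivalent, even under polynomial-time Turing reductions.*
- *It is undecidable whether $\mathrm{EXP}(\theta)\in\mathrm P$ for a given schema $\theta$. It is also undecidable whether $\mathrm{EXP}(\theta)$ is NP-complete.*

*Proof.* For the first statement, iterate Ladner's theorem starting from SAT and apply Theorem 4.1 to the resulting languages.

For the second, let $Q$ be a Turing machine. Let $A_Q$ be the set of all $w\in\mathrm{SAT}$ such that $Q$ halts on the empty input within $|w|$ steps. A verifier for $A_Q$ and its time bound can be computed from $Q$, and hence so can a schema $\theta$ for $A_Q$. If $Q$ does not halt, then $A_Q=\emptyset$ and $\mathrm{EXP}(\theta)\in\mathrm P$. If $Q$ halts, then $A_Q$ differs from SAT on finitely many words, and $\mathrm{EXP}(\theta)$ is NP-complete. ∎

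## 5 Default Logic

A *prerequisite-free default* is a rule $(\,:\varphi_1,\dots,\varphi_r\,/\,\psi)$ with propositional *justifications* $\varphi_i$, where $r\ge1$, and a propositional *conclusion* $\psi$. For a set $D$ of such rules and no initial facts, Reiter's definition [18] says that $E$ is an *extension* iff
$$E=\mathrm{Th}\{\psi\mid(\,:\varphi_1,\dots,\varphi_r\,/\,\psi)\in D\text{ and }\neg\varphi_1,\dots,\neg\varphi_r\notin E\}.$$
An inconsistent $E$ would block every rule, so all extensions are consistent. Extensions therefore correspond to the states $M$ that equal the set of models of the conclusions of the applicable rules. Here a rule is *applicable* if each of its justifications has a model in $M$.

A *default schema* is a finite set of defaults over variables $x_1,\dots,x_k$. Its theories are the finite unions of copies obtained by substituting variables for the $x_i$.

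**Theorem 5.1.** *For every $A\in\mathrm{NP}$ there is a default schema whose extension existence problem is polynomial-time many-one equivalent to $A^\wedge$. Its rules are prerequisite-free and have at most two justifications. All justifications are conjunctions of literals, and all conclusions are conjunctions of equations.*

*Proof.* Following Konolige [13], we read a justification $\varphi$ as $\neg L\neg\varphi$. We show that the 2-affine schemata $\theta_\tau$ can be replaced by rules of this form.

Call a complementary pair $\{s,\bar s\}$ of assignments to the $4m$ arguments *legal* for $\tau$ if the four references are equal and the values $u_{c,i}\oplus u_{c,m}$ satisfy $\rho_\tau$. In a member of a legal pair, the first ten values of each port alternate. So each $O_c$ has at least five elements and is not an initial segment, and no port is active. Thus $\gamma_{\tau,s}$ and $\gamma_{\tau,\bar s}$ both have exactly the models $s$ and $\bar s$.

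Let $\chi_s$ be the conjunction of the literals true under $s$. Let $D_\tau$ consist of the rules
$$(\,:\chi_s\,/\,\gamma_{\tau,s})\ \text{ for all } s,\qquad(\,:\chi_s,\chi_{s'}\,/\,0)\ \text{ for all } s\ne s' \text{ that do not form a legal pair}.$$
Given an $\mathcal S$-theory $\Sigma$, obtain a default theory $D$ by replacing each application of $\theta_\tau$ with the corresponding copy of $D_\tau$. Call a state *tame* if its projection to the arguments of each premise is a singleton or a legal pair.

Every stable state of $\Sigma$ is tame. Indeed, in case 1 the projection is a singleton. In case 2 it has at least two elements and satisfies the assertion, which is then a description of a legal pair. Every state that corresponds to an extension of $D$ is tame as well, since otherwise a rule with conclusion $0$ would be applicable.

In a tame state, each premise asserts a formula equivalent to the conjunction of the conclusions of its applicable rules. This formula is $\gamma_{\tau,s}$, both for a projection $\{s\}$ and for a legal pair $\{s,\bar s\}$. So the extensions of $D$ correspond to the stable states of $\Sigma$.

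The reductions from the proof of Theorem 4.1 now apply. As there, the union of the $D_\tau$ on disjoint lists of variables gives a single schema. ∎

## 6 Conclusion

The polynomial-time Turing degrees of expansion existence for finite sets of autoepistemic schemata are exactly the degrees of the problems in $\Sigma_2^p$. For 2-affine schemata they are exactly the degrees of the problems in NP, and default schemata realize all of the latter as well. Unless $\mathrm P=\mathrm{NP}$, neither Schaefer's dichotomy nor the classification of [6] extends to these fragments, and there is no decidable criterion for tractability. Hard propositional reasoning is not the cause, since for 2-affine schemata all entailments are decided in polynomial time. What the construction exploits is the requirement that beliefs be justified, which lets premises detect how they overlap.

The results have definite limits. The schemata have large arity, so classifications for small arities or for particular rule formats remain possible. Theorem 4.1 does not provide a schema that is literal and 2-affine at once. Its literal schemata use both $Lx$ and $L\neg x$, and we leave open what happens if $L$ may be applied to variables only. Our proof also depends on the arguments being variables, so it does not cover fragments in which autoepistemic formulae are nested freely as connectives. Finally, the reductions preserve the existence of expansions but not their number. Whether the counting problem introduced in [6] admits a classification for schemata remains open.
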